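# A UNIVERSAL BOUND ON THE PATH LENGTH OF GENERALIZED ITERATIVE SCALING

Claude

*Autonomous unpublished manuscript*

On a sample space of $d$ points, with constraint functions spanning an $r$-dimensional space, the iterates of generalized iterative scaling trace a path of Hellinger length at most $\sqrt d\,(Cd/r)^r$, where $C$ is an absolute constant. This holds for every positive initial distribution, provided that the constraints are consistent or have positive right-hand sides. For $2\le r\le d$, the logarithm of the bound is optimal up to a constant factor.

*AMS subject classifications.* 62B10, 65K10.

*Key words and phrases.* Generalized iterative scaling, $I$-projection, absolute convergence, Hellinger distance, path length.

**1. Introduction.** Let $Q$ be a probability distribution (PD) on a finite set $\mathscr X$, and let

$$\mathscr L=\Big\{P:\ \sum_xP(x)f_i(x)=a_i,\ i=1,\dots,k\Big\}\tag{1}$$

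be a linear family of PD's. Maximum entropy modelling and the fitting of log-linear models both call for the $I$-projection $P^*$ of $Q$ on $\mathscr L$, the member of $\mathscr L$ with the least value of $I(P\|Q)=\sum_xP(x)\log(P(x)/Q(x))$.

Generalized iterative scaling, introduced by Darroch and Ratcliff [8], approximates $P^*$ by an explicit sequence $P_n$. Csiszár [6] identified it with alternating $I$-projections on an enlarged space and deduced that $P_n\to P^*$ whenever $\mathscr L\ne\varnothing$. Byrne [2] extended convergence to inconsistent constraints. Petra, Schnörr, Becker and Lenzen [13] obtained an $O(1/n)$ bound for the objective, with a constant depending on the data. More recently, Łojasiewicz-type proofs of convergence and finite length have been adapted to Bregman methods by Chen and So [4] and Chen, Fan and So [3]. These concern one fixed objective at a time.

This note shows that the series $\sum(P_{n+1}-P_n)$ converges absolutely, with a bound that involves only dimensions. The bound is unaffected by small values of $Q$, by nearly dependent constraints, or by $P^*$ lying on or near the boundary. For a fixed number of constraints it is polynomial in $|\mathscr X|$. An example shows that its order of growth is correct on the logarithmic scale.

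The closest results known to me are Euclidean. Descent paths of convex functions have length bounded in terms of their diameter and the dimension (Manselli and Pucci [11]; Gupta, Balakrishnan and Ramdas [9]). D'Acunto and Kurdyka [7], continuing Kurdyka [10], bound the lengths of continuous gradient trajectories uniformly over polynomial and definable families. I borrow from them, and from Yomdin [15], the plan of examining the values of the objective at points of small slope. The view of iterative scaling as gradient descent in the Fisher–Rao metric is developed in [14]. Here the near-critical values are estimated by an elementary argument, which gives explicit constants and accommodates discrete steps with unbounded gradients.

**2. The result.** As in [6] and [8], the $f_i$ are nonnegative with $\sum_if_i(x)=1$, the vector $\mathbf a=(a_1,\dots,a_k)$ is a PD, and $Q$ is strictly positive. The iteration is

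$$P_0=Q,\qquad P_{n+1}(x)=c_{n+1}P_n(x)\prod_{i=1}^k\Big(\frac{a_i}{a_{i,n}}\Big)^{f_i(x)},\qquad a_{i,n}=\sum_xP_n(x)f_i(x).\tag{2}$$

Here $c_{n+1}$ normalizes, a factor with exponent $0$ equals $1$, and zeros of $P_n$ remain zeros. Put $d=|\mathscr X|$, and let $r\le\min(k,d)$ be the dimension of the linear span of the $f_i$. Write $\|\cdot\|$ for the $\ell^1$ norm, and

$$h(P,P')=\Big(\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2\Big)^{1/2}$$

for the Hellinger distance. For PD's, $\|P-P'\|\le2h(P,P')$.

**Theorem.** (a) *If $\mathscr L\neq\varnothing$, or if all $a_i$ are positive, then*

$$\sum_{n=0}^\infty h(P_n,P_{n+1})\le\sqrt d\,\Big(\frac{Cd}{r}\Big)^r,\qquad C=10^{10}.\tag{3}$$

*In particular, $P_n$ converges; when $\mathscr L\ne\varnothing$, the limit is $P^*$ by* [6].

(b) *For all positive integers $q,m$ and every $\eta>0$, there is a problem with $d=q(m+1)$ and $k=2q$, in which $\mathscr L$ contains a strictly positive PD, such that*

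$$\sum_{n=0}^\infty\|P_{n+1}-P_n\|>\frac{2m^q}{q}-\eta .\tag{4}$$

We first reduce (a) to positive $a_i$. If $\mathscr L\ne\varnothing$, its members are concentrated on $\mathscr X_0=\{x: f_i(x)=0\text{ whenever }a_i=0\}$, and $\mathscr X_0$ is the support of $P_1$. From $n=1$ on, (2) is therefore an iteration on $\mathscr X_0$ with positive right-hand sides. This restriction does not increase $d$ or $r$, and the first step has length at most $\sqrt2$. Since the bound increases with $d$ and with $r\le d$, it suffices to prove (3) for positive $a_i$ with $C=7\cdot10^9$. We may also assume $r\ge2$, as otherwise $P_n$ is constant.

For $u\in\mathbb R^{\mathscr X}$ write $(Au)_i=\sum_xu(x)f_i(x)$. For a PD $P$, and for $x$ in its support, define

$$F(P)=I(AP\|\mathbf a),\qquad g_P(x)=\sum_if_i(x)\log\frac{(AP)_i}{a_i}.$$

Indices with $(AP)_i=0$ are omitted from such sums. The function $F$ is convex and continuous, and

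$$F(P')=\langle g_P,P'\rangle+I(AP'\|AP)\qquad\text{if }P'\ll P.\tag{5}$$

Let $\sigma(P)$ be the standard deviation of $g_P$ under $P$; we call it the *slope* at $P$. For each nonempty $S\subset\mathscr X$, fix a minimizer $P_S$ of $F$ among the PD's concentrated on $S$. Lemmas 1–3 below show that a small slope forces $F(P)$ to be very near one of the finitely many numbers $F(P_S)$. Lemma 4 connects this with the steps of (2).

We use freely that $h^2\le I\le\chi^2$ for PD's, and that applying $A$ increases neither $h$ nor $I$. Also,

$$\min(s,t)\log^2(s/t)\le4(\sqrt s-\sqrt t)^2\qquad(s,t>0),\tag{6}$$

$$I(P'\|P)\le4K\,h^2(P',P)\qquad\text{if }P'\le KP,\ K\ge1.\tag{7}$$

The first follows from $\log z\le z-1$, and the second from $I\le\chi^2$.

A *$P$-direction* is a vector $u$ with sum zero that vanishes outside the support of $P$. For such $u$ put

$$|u|_P=\max_{P(x)>0}\frac{|u(x)|}{P(x)},\qquad H_P(u)=\sum_i\frac{(Au)_i^2}{(AP)_i}.$$

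Then $\|u\|\le|u|_P$, and the Cauchy–Schwarz inequality gives

$$|\langle g_P,u\rangle|\le\sigma(P)\big(\|u\|\,|u|_P\big)^{1/2}.\tag{8}$$

If $|u|_P\le1$, then $P\pm u$ are PD's. Since $s^2/3\le(1+s)\log(1+s)-s\le s^2$ for $|s|\le1$, we then have, by (5),

$$\tfrac13H_P(u)\le F(P+u)-F(P)-\langle g_P,u\rangle\le H_P(u),\qquad h^2(A(P+u),AP)\le H_P(u).\tag{9}$$

Define the local gap

$$\Gamma(P)=\max_{|u|_P\le1}\big[F(P)-F(P+u)\big]=F(P)-\min_{P'\le2P}F(P').$$

By (8) and (9), $\Gamma(P)\le\sigma(P)$. Moreover, if $|u|_P\le1$ and $F(P+u)\le F(P)$, then

$$0\le-\langle g_P,u\rangle\le12\,\Gamma(P),\qquad H_P(u)\le36\,\Gamma(P).\tag{10}$$

Indeed, $\gamma=-\langle g_P,u\rangle$ is at least $H_P(u)/3$ by (9). Applying (9) to $u/6$ then gives $\Gamma(P)\ge\gamma/6-H_P(u)/36\ge\gamma/12$.

**Lemma 1.** *If the support $T$ of $P$ has $t$ points, there is a nonempty $S\subset T$ with*

$$|F(P)-F(P_S)|\le100^t\,\Gamma(P),\qquad h(AP,AP_S)\le100^t\,\Gamma(P)^{1/2}.$$

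*Proof.* We use induction on $t$. Write $\Gamma=\Gamma(P)$ and $u_0=P_T-P$. If $|u_0|_P\le1$, as happens when $t=1$, then $S=T$ works by (9) and (10).

Otherwise let $u=u_0/|u_0|_P$. Since $u_0\ge-P$, we have $u(x)=P(x)$ for some $x\in T$, so $P'=P-u$ has smaller support. Convexity gives $F(P+u)\le F(P)$. Hence, by (10) and by (9) applied to $-u$,

$$0\le F(P')-F(P)\le48\Gamma,\qquad h(AP',AP)\le6\Gamma^{1/2}.$$

If $P''\le2P'$, then $P''\le4P$ and $\frac23P+\frac13P''\le2P$. By convexity, $F(P'')\ge F(P)-3\Gamma$. Thus $\Gamma(P')\le51\Gamma$, and the induction hypothesis for $P'$ completes the proof. ∎

From now on let $M=100^r$. The next lemma removes those points of the support whose mass can be shifted away at negligible cost.

**Lemma 2.** *Suppose that the support of $P$ has at most $r$ points, that $\sigma(P)\le\varepsilon$ with $\varepsilon>0$, and that $0<\zeta<1$. Then there is a PD $P'\ll P$ with*

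$$|F(P')-F(P)|\le M\zeta\varepsilon,\qquad\Gamma(P')\le M\varepsilon,\tag{11}$$

*such that every $P'$-direction $u$ satisfies*

$$|u|_{P'}\le N(u),\qquad|\langle g_{P'},u\rangle|\le M\zeta\varepsilon\,N(u),\qquad\text{where }N(u)=\frac{\|u\|}{\zeta^2}+\Big(\frac{H_{P'}(u)}{\zeta\varepsilon}\Big)^{1/2}.\tag{12}$$

*Proof.* Start with $P'=P$. If the first inequality of (12) fails, there is a $P'$-direction $u$ with $|u|_{P'}=1$, $\|u\|<\zeta^2$ and $H_{P'}(u)<\zeta\varepsilon$. Replace $P'$ by one of $P'\pm u$ that has smaller support. After fewer than $r$ replacements that inequality holds for all $u$. With $K=2^r$, we then have

$$P'\le KP,\qquad\|P'-P\|\le r\zeta^2,\qquad h(AP',AP)\le r(\zeta\varepsilon)^{1/2}.$$

By (5), (7) and (8),

$$|F(P')-F(P)|\le\big(\sqrt{rK}+4Kr^2\big)\zeta\varepsilon\le5Kr^2\zeta\varepsilon .$$

If $P''\le2P'$, then $P''\le2KP$, so (5) and (8) give $F(P'')\ge F(P)-2\sqrt K\varepsilon$. As $7Kr^2\le M$, this proves (11).

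For a $P'$-direction $u$ we have $|u|_P\le K|u|_{P'}\le KN(u)$ and $\|u\|\le\zeta^2N(u)$. Hence $|\langle g_P,u\rangle|\le\sqrt K\zeta\varepsilon N(u)$ by (8). Further, $(AP')_i\le K\min\{(AP')_i,(AP)_i\}$, so Cauchy–Schwarz and (6) give

$$|\langle g_{P'}-g_P,u\rangle|=\Big|\sum_i(Au)_i\log\frac{(AP')_i}{(AP)_i}\Big|\le2\sqrt K\,h(AP',AP)\,H_{P'}(u)^{1/2}\le2r\sqrt K\zeta\varepsilon N(u).$$

Adding the two estimates proves the second inequality of (12). ∎

For a set $Y\subset\mathscr X$ of $r$ points, let $Z_Y=\{F(P_S):\varnothing\ne S\subset Y\}$ and

$$\rho_Y(\varepsilon)=\varepsilon^{-1}\sup\big\{\operatorname{dist}(F(P),Z_Y):\ P(Y)=1,\ \sigma(P)\le\varepsilon\big\}.$$

Lemma 1 gives $\rho_Y\le M$. The main point of the proof is that $\rho_Y$ is summable over dyadic scales, with a bound free of the data.

**Lemma 3.** $\displaystyle\sum_{j\in\mathbb Z}\rho_Y(2^j)\le192\,r^2\,3^rM^3$.

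*Proof.* We need two comparison inequalities. Let $P$ and $\hat P$ have the same support, put $\theta=h(AP,A\hat P)$, and let $u$ be a $P$-direction. Then

$$|\langle g_P-g_{\hat P},u\rangle|\le2\theta\big(H_P(u)+H_{\hat P}(u)\big)^{1/2},\tag{13}$$

$$H_P(u)\le4H_{\hat P}(u)+2\theta\,|u|_P\,H_{\hat P}(u)^{1/2}.\tag{14}$$

Write $\mu=AP$ and $\hat\mu=A\hat P$. Inequality (13) follows from (6) and Cauchy–Schwarz with weights $\min(\mu_i,\hat\mu_i)$. In (14), the indices with $\mu_i\ge\hat\mu_i/4$ contribute at most $4H_{\hat P}(u)$. For the remaining indices use $(Au)_i^2/\mu_i\le|u|_P|(Au)_i|$, then Cauchy–Schwarz and $\hat\mu_i\le4(\sqrt{\hat\mu_i}-\sqrt{\mu_i})^2$.

Fix an integer $\nu\ge1$ and put $\zeta=4^{-\nu}$. Call $\varepsilon$ *exceptional* if $\rho_Y(\varepsilon)>M^3\sqrt\zeta$. We shall count the exceptional powers of $2$. Since $\rho_Y\le M$, there are none unless $\zeta<M^{-4}$, which we assume.

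For each exceptional $\varepsilon$, choose $P$ concentrated on $Y$ with $\sigma(P)\le\varepsilon$ and $\operatorname{dist}(F(P),Z_Y)>M^3\sqrt\zeta\,\varepsilon$. Let $P'$ be given by Lemma 2, let $T$ be its support, and let $S$ be given by Lemma 1 for $P'$. By that lemma and (11),

$$\Gamma(P')>(M^2-1)\sqrt\zeta\,\varepsilon\ge9M^{3/2}\sqrt\zeta\,\varepsilon,\qquad h(AP',AP_S)\le M^{3/2}\sqrt\varepsilon.\tag{15}$$

Let $u$ attain the maximum defining $\Gamma(P')$. By (9), (10) and (11),

$$\|u\|\le1,\qquad\Gamma(P')\le|\langle g_{P'},u\rangle|\le12M\varepsilon,\qquad H_{P'}(u)\le36M\varepsilon.\tag{16}$$

Call $(S,T)$ the *type* of $\varepsilon$, and put $\kappa=\zeta^{4r+8}$. We claim that there are no exceptional $\varepsilon_1,\dots,\varepsilon_r$ of the same type with $\varepsilon_{l+1}\le\kappa^2\varepsilon_l$ for all $l<r$.

Suppose there are, and denote the associated PD's and directions by $P'_l$ and $u_l$. The $u_l$ have sum zero and vanish outside $T$, so they satisfy a nontrivial relation $\sum_l\alpha_lu_l=0$. Choose $j$ maximizing $|\alpha_j|\zeta^{2j}$. Then $|\alpha_l/\alpha_j|\le\zeta^{2(j-l)}$ for every $l$. Separating $l<j$ from $l>j$, we obtain

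$$u_j=v+v',\qquad\|v\|\le r\zeta^2,\qquad v'=\sum_{l>j}\beta_lu_l,\quad|\beta_l|\le\zeta^{-2r}.\tag{17}$$

Let $\varepsilon,g,H,N$ refer to the index $j$, that is, to $\varepsilon_j$ and $P'_j$.

Fix $l>j$ and put $s=\max(1,|u_l|_{P'_j})$. By (15), $h(AP'_j,AP'_l)\le2M^{3/2}\sqrt\varepsilon$. Thus (14) and (16) yield

$$H(u_l)\le144M\kappa^2\varepsilon+24M^2\kappa\varepsilon s\le M^3\kappa\varepsilon s.$$

The first inequality of (12) now gives $s\le\zeta^{-2}+(M^3\kappa s/\zeta)^{1/2}\le\zeta^{-2}+s/2$, so $s\le2\zeta^{-2}$. Consequently

$$H(u_l)+H_{P'_l}(u_l)\le2M^3\kappa\zeta^{-2}\varepsilon+36M\kappa^2\varepsilon\le\kappa\zeta^{-3}\varepsilon .$$

In particular $H(u_l)^{1/2}\le\zeta^{2r+2}\sqrt\varepsilon$. Also, by (13) and (16),

$$|\langle g,u_l\rangle|\le12M\kappa^2\varepsilon+4M^{3/2}(\kappa\zeta^{-3})^{1/2}\varepsilon\le\zeta^{2r+2}\varepsilon.$$

Substituting in (17), we get $H(v')^{1/2}\le\sqrt\varepsilon$ and $|\langle g,v'\rangle|\le\zeta\varepsilon$.

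Since $H^{1/2}$ is a seminorm and $v=u_j-v'$, it follows that $H(v)^{1/2}\le7\sqrt{M\varepsilon}$. Hence $N(v)\le r+7\sqrt{M/\zeta}\le8\sqrt{M/\zeta}$. By (16) and the second inequality of (12),

$$\Gamma(P'_j)\le|\langle g,v\rangle|+|\langle g,v'\rangle|\le8M^{3/2}\sqrt\zeta\,\varepsilon+\zeta\varepsilon\le9M^{3/2}\sqrt\zeta\,\varepsilon.$$

This contradicts (15) and proves the claim.

As $\kappa^2\ge2^{-48\nu r}$, each type contains at most $48\nu r^2$ exceptional powers of $2$. There are at most $3^r$ types. So $\rho_Y(2^j)>M^32^{-\nu}$ for at most $48\nu r^23^r$ integers $j$, and

$$\sum_j\rho_Y(2^j)\le\sum_{\nu\ge1}M^32^{1-\nu}\cdot48\nu r^23^r=192\,r^23^rM^3.\qquad∎$$

We turn to the iteration. Consider one step, and write $P=P_n$, $P'=P_{n+1}$, $h_n=h(P,P')$, $w=\log(P'/P)$ and $\lambda=\log c_{n+1}$. By (2), $g_P=\lambda-w$, so (5) gives

$$F(P)=\lambda+I(P\|P')\ge\lambda+h_n^2,\qquad F(P')=\lambda-I(P'\|P)+I(AP'\|AP)\le\lambda.\tag{18}$$

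Thus the intervals $J_n=[F(P_{n+1}),F(P_n)]$ have disjoint interiors, and $J_n$ contains $\lambda$ and has length at least $h_n^2$.

**Lemma 4.** (i) *If $h_n\le\frac12$, there is a PD $W'$, supported on at most $r$ points, with $\sigma(W')\le9\sqrt d\,h_n$ and $\operatorname{dist}(F(W'),J_n)\le36h_n^2$.*

(ii) *For every $n$ there is a point mass $\mathbf 1_x$ with $\operatorname{dist}(F(\mathbf 1_x),J_n)\le3d$.*

*Proof.* (i) Let $V=\min(P,P')$ and $W=V/\|V\|$. Since $\|V\|=1-\frac12\|P-P'\|\ge\frac12$, we have $W\le2V\le2P$. Also $h(W,V)=1-\|V\|^{1/2}\le h(V,P)\le h_n$, so $h(W,P)\le2h_n$. Now

$$g_W-\lambda=-w+\sum_if_i\log\frac{(AW)_i}{(AP)_i}.$$

By (6), the second moment of $w$ under $W$ is at most $8h_n^2$. By Jensen's inequality and (6), that of the last sum is at most

$$\sum_i(AW)_i\log^2\frac{(AW)_i}{(AP)_i}\le8h^2(AW,AP)\le32h_n^2.$$

Hence $\sigma(W)\le9h_n$.

Next, $0\le z^2-1-2\log z\le2(z-1)^2$ for $z\ge1$. This gives $|Vw-(P'-P)|\le2(\sqrt{P'}-\sqrt P)^2$ pointwise, and therefore $|\langle w,W\rangle|\le4h_n^2$. By (7), $I(AW\|AP)\le32h_n^2$. Thus (5) yields $|F(W)-\lambda|\le36h_n^2$.

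Finally, the vertices of the polytope $\{u\ge0:Au=AW\}$ are PD's supported on at most $r$ points. By Carathéodory's theorem, $W$ is a convex combination of at most $d$ of them, so some vertex satisfies $W'\le dW$. As $AW'=AW$, we have $F(W')=F(W)$ and $\sigma(W')\le\sqrt d\,\sigma(W)$.

(ii) Put $y(x)=F(\mathbf 1_x)-\lambda$, $\alpha=F(P)-\lambda\ge0$ and $\beta=\lambda-F(P')\ge0$. By (5), $y(x)+w(x)=I(A\mathbf 1_x\|AP)$, which lies between $0$ and $\log(1/P(x))$. Together with the convexity of $F$, this gives

$$P\le e^{y},\quad\langle y,P\rangle\le\alpha+\log d;\qquad P'\le e^{-y},\quad\langle-y,P'\rangle\le\beta+\log d.$$

We use only these four inequalities, so by symmetry we may assume $\alpha\le\beta$. Suppose that no $y(x)$ lies in $[-\beta-3d,\alpha+3d]$. Then $|y(x)|>s=\alpha+3d$ for all $x$, and

$$\langle y,P\rangle\ge s-\sum_{y(x)<0}P(x)\big(s+|y(x)|\big)\ge s-\sum_x2|y(x)|e^{-|y(x)|}\ge\alpha+2d.$$

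This is a contradiction. ∎

*Proof of part* (a). Let $D$ be the power of $2$ in $[9\sqrt d,18\sqrt d)$. For $\delta=\frac12,\frac14,\dots$, consider the steps with $\delta/2<h_n\le\delta$. By Lemma 4(i), each corresponding interval $J_n$ comes within $D\delta\rho_Y(D\delta)+36\delta^2$ of a point of $Z_Y$, for some $r$-point set $Y$. These intervals have disjoint interiors and length at least $\delta^2/4$. Their number is therefore at most

$$\sum_Y2^r\Big(\frac{8D\rho_Y(D\delta)}{\delta}+290\Big).$$

Multiply by $\delta$, sum over $\delta$ and apply Lemma 3. The result is

$$\sum_{h_n\le1/2}h_n\le\binom dr2^r\big(144\sqrt d\cdot192\,r^23^rM^3+290\big)\le28000\,r^2(6\cdot10^6)^r\sqrt d\binom dr.$$

In the same way, Lemma 4(ii) shows that at most $d(24d+2)$ steps have $h_n>\frac12$. They contribute at most $37d^2$. For $2\le r\le d$ we have $28000r^2\le400^r$, $\binom dr\le(ed/r)^r$ and $37d^2\le(13d/r)^r$. This gives (3) with $C=7\cdot10^9$, as required. ∎

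The example for part (b) makes the iterates follow the solutions of a parametric linear program. Long paths of such programs go back to Murty [12], and the one used here is in the spirit of the deformed products of Amenta and Ziegler [1].

*Proof of part* (b). Let $\mathscr X=\{1,\dots,q\}\times\{0,\dots,m\}$. For a PD $P$ write $p_j(s)=qP(j,s)$ and $t_j=\sum_ss\,p_j(s)$. For $0\le t\le m$, define $\mathscr L(t)$ by the $2q-1$ linear constraints

$$\sum_sp_j(s)=1,\quad t_{j+1}=m\sum_{s\text{ odd}}p_j(s)\quad(1\le j<q),\qquad t_1=t.\tag{19}$$

Let $\varphi_1,\dots,\varphi_{2q-1}$ be the functions on $\mathscr X$ whose expectations are fixed by (19), the last one having expectation $t_1$. In a member of $\mathscr L(t)$ all the $p_j$ are PD's. They can be chosen successively, each subject only to its prescribed mean. In particular, $\mathscr L(t)$ has a strictly positive member if $0<t<m$.

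Let $P^t$ be the member of $\mathscr L(t)$ in which each $p_j$ is concentrated on $\lfloor t_j\rfloor$ and $\lceil t_j\rceil$. This choice uniquely minimizes the second moment $v_j=\sum_ss^2p_j(s)$ for the given mean. So $P^t$ is the unique lexicographic minimizer of $(v_1,\dots,v_q)$ on $\mathscr L(t)$.

For $P^t$ we have $t_{j+1}=m\operatorname{dist}(t_j,2\mathbb Z)$. As $t$ runs from $0$ to $m$, the mean $t_q$ therefore crosses $[0,m]$ exactly $m^{q-1}$ times. In each crossing $p_q$ travels an $\ell^1$ distance $2m$. The continuous curve $P^t$ thus has $\ell^1$ length at least $2m^q/q$, and we can fix $0<\tau_0<\dots<\tau_\ell<m$ with

$$\sum_{l=1}^\ell\|P^{\tau_l}-P^{\tau_{l-1}}\|>\frac{2m^q}q-\eta.\tag{20}$$

The polytopes $\mathscr L(\tau_l)$ have finitely many vertices. Hence, for a sufficiently small $\omega>0$, each $P^{\tau_l}$ is the unique minimizer of $\sum_j\omega^jv_j$ on $\mathscr L(\tau_l)$. Let $Q_\beta(j,s)$ be proportional to $\exp(-\beta\omega^js^2)$, and let $U_l$ be the $I$-projection of $Q_\beta$ on $\mathscr L(\tau_l)$. Since entropy is bounded, $U_l\to P^{\tau_l}$ as $\beta\to\infty$. Fix $\beta$ so that (20) holds with $U_l$ in place of $P^{\tau_l}$.

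Let $\mathscr E$ be the exponential family through $Q_\beta$ generated by the $\varphi_i$. We use two standard facts. First, because $\mathscr L(\tau_l)$ has a strictly positive member, $U_l$ belongs to $\mathscr E$ and is the $I$-projection on $\mathscr L(\tau_l)$ of every member of $\mathscr E$ (see [5] and [6, Section 3]). Second, a member of $\mathscr E$ is determined by, and depends continuously on, the expectations of the $\varphi_i$.

With $k=2q$ and $0<\delta\le1$, put

$$f_i=\frac1k+\gamma\varphi_i\quad(i\le k-2),\qquad f_{k-1}=\frac1k+\gamma\delta\varphi_{k-1},\qquad f_k=1-\sum_{i<k}f_i.$$

Here $\gamma>0$ is independent of $\delta$ and so small that all $f_i\ge1/(2k)$. Take $Q=U_0$ and $\mathbf a=AU_\ell$. Then $\mathscr L=\mathscr L(\tau_\ell)$, all $P_n$ lie in $\mathscr E$, and $P_n\to U_\ell$.

Since $AQ-\mathbf a=O(\delta)$, we have $0\le F(P_n)\le F(Q)=O(\delta^2)$. It follows that, uniformly in $n$, the first $k-2$ constraints of (19) hold for $P_n$ up to $O(\delta)$, and that $h_n=O(\delta)$ by (18). The value of $t_1$ at $P_n$ thus passes from $\tau_0$ to its limit $\tau_\ell$ in increments $O(\delta)$. For small $\delta$ there are consequently indices $n_0<\dots<n_\ell$ at which it equals $\tau_l+O(\delta)$. Hence $P_{n_l}\to U_l$ as $\delta\to0$. For small enough $\delta$, (4) follows from (20) and the triangle inequality. ∎

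**3. Discussion.** For $2\le r\le d$, let $\Lambda(d,r)$ be the supremum of the Hellinger length over all problems covered by part (a) with at most $d$ points and span of dimension at most $r$. Then

$$(2d/r)^{r/30}\le1+\Lambda(d,r)\le(2d/r)^{40r}.\tag{21}$$

The upper bound follows from (3) and $d\le(2d/r)^r$. For the lower bound, part (b) gives $\Lambda(d,r)\ge m^q/q$ whenever $2q\le r$ and $q(m+1)\le d$. If $r=2$, take $q=1$ and $m=d-1$. If $r\ge3$, take $q=\lfloor r/3\rfloor$ and $m=\lfloor d/q\rfloor-1\ge\max(2,d/r)$, so that $m^q/q\ge m^{q/3}\ge(2d/r)^{r/30}$.

Thus the worst case over all linear families on $d$ points is $2^{\Theta(d)}$. For fixed $r$, the growth in $d$ lies between the powers $\lfloor r/2\rfloor$ and $r+\frac12$. The exact power is not determined here, and no attempt has been made to optimize $C$.

There can be no rate for $P_n\to P^*$ that depends only on dimensions. In the proof of (b), letting $\delta\to0$ slows the iteration arbitrarily without changing $Q$ or $\mathscr L$. The theorem supplies a uniform substitute: for any indices $n_0<n_1<\cdots$, at most $\Lambda(d,r)/\varepsilon$ of the distances $h(P_{n_l},P_{n_{l+1}})$ exceed $\varepsilon$. When (2) is used to fit a log-linear model, this holds for all samples simultaneously, whether or not the maximum likelihood estimate exists.

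The unnormalized iterates of [8] are $R_n=P_n/c_n$, with $c_0=1$. By (18), $0\le\log c_{n+2}\le F(P_{n+1})\le\log c_{n+1}$ when the $a_i$ are positive. In that case $\sum\|R_{n+1}-R_n\|\le2\Lambda(d,r)+2$.

Finally, the theorem does not carry over to the full sequence of alternating $I$-projections in [6]. That sequence consists of $\tilde P_{2n}(x,i)=P_n(x)f_i(x)$ and $\tilde P_{2n+1}(x,i)=\tilde P_{2n}(x,i)\,a_i/a_{i,n}$. Take $\mathscr X=\{0,1\}$, $k=2$, $f_1(0)=\frac12$, $f_1(1)=1$ and $\mathbf a=(\frac12,\frac12)$. Then $p_n=P_n(1)\to0$, and each step multiplies the odds $p_n/(1-p_n)$ by $\{(1-p_n)/(1+p_n)\}^{1/2}$. This forces $\sum p_n=\infty$, while $\|\tilde P_{2n+1}-\tilde P_{2n}\|=p_n$. So the path through all the $I$-projections can be infinitely long, although its even-numbered terms always obey (3).
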